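\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\epn}{E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}
\begin{center}
{\LARGE A Short Derivation of Optimal Treatment Allocations for Transportation, Generalization and Post-Stratification\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.5cm}
\centerline{\bf Abstract}

A randomized trial that is meant to inform a different population can be designed to minimize the nonparametric variance bound for the average treatment effect in that population. Zhang, Zhang and Liu (2025) solved this problem separately for transportation, generalization and post-stratification, each time through an efficient influence function, and arrived at the same allocations in all three cases. This article proves their three theorems by one short argument that requires no influence function and no division into cases. The distribution of the baseline data and the conditional distribution of the outcome have uncorrelated scores, so the Cram\'er--Rao bound is a sum of two terms. The first is unaffected by the design and need not be calculated. The second is minimized by completing a square. The conditions are those needed for the original statements: trial and target covariate distributions with the same null sets, finite second moments, and nondegenerate outcome variances.

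\vspace{.3cm}
\noindent Key words: Cram\'er--Rao bound; covariate-dependent randomization; Neyman allocation; target population

\section{Introduction}\label{intro}

The precision of a randomized trial depends on how its patients are divided between treatments. For a difference of sample means, the best division is proportional to the two outcome standard deviations \citep{n34}. When baseline covariates are available, a natural criterion is the smallest asymptotic variance permitted by semiparametric theory. For the average treatment effect (ATE), this bound was found by \citet{h98}, and minimizing it over the propensity score leads to a conditional form of Neyman's rule \citep{hhk11,a22}. \citet{z23} developed this approach for clinical trials under covariate-independent randomization (CIR) and covariate-dependent randomization (CDR).

The population of interest is often not the one from which the trial recruits. Efficient influence functions are known when its covariates are observed in a separate cohort (transportation) or in a cohort containing the trial (generalization) \citep{z16,d19,zk23}. \citet{ll23} give a general formula for such data fusion problems, which starts from an influence function for the single-source problem and assumes bounded density ratios. Other work chooses the composition of the trial for a target population \citep{sl22,dpn26}. \citet{z25} obtained the optimal CIR and CDR designs for the target ATE under transportation, generalization and post-stratification (their Theorems 1--3). For each case they find the efficient influence function (their Lemmas 1--3) and then minimize its variance over the two classes of designs. The agreement among the three answers is seen once all three have been worked out.

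This article proves the three theorems together, under the original overlap assumption and the finiteness and nondegeneracy conditions implicit in their statements. The simplification comes from leaving out the part of the calculation that differs among the cases. A Cram\'er--Rao bound with a diagonal information matrix is a sum, and the term due to uncertainty about the target population involves nothing that the design can change. We therefore never evaluate it. For the remaining term the target population is held fixed, which makes the estimand exactly linear in the perturbation. There is no candidate influence function to verify and no projection to compute, and no earlier efficiency bound is used. One algebraic identity then gives the CIR and CDR optima and their uniqueness.

The optimal designs are due to \citet{z25}, and the tools are classical. The bound is defined through parametric submodels as in \citet{s56}, and evaluating it as the squared norm of a derivative is the approach of \citet{st01}. Orthogonality of the scores of successive likelihood factors also underlies \citet{h98} and \citet{ll23}, and the final identity is the usual algebra of Neyman allocation. Our contribution is to apply the orthogonality before any influence function is sought, so that the case-specific work disappears. The comparison with \citet{z25} rests on their main text; we have not seen their supplement.

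Section \ref{ota} states the results and matches them to the original ones. Section \ref{nr} works out a small example, and Section \ref{cr} concludes. The proofs are given in full in Supplementary Materials at the end of the article.

\section{Optimal Treatment Allocations}\label{ota}

\subsection{Preliminaries}\label{pre}

Each subject has baseline data $B=(Z,W)$, where $Z$ indicates membership in the trial and $W$ is a covariate vector. Let $\gamma=\pr(Z=1)>0$, let $F$ be the distribution of $W$ given $Z=1$, and write $\epn_F$ for expectation over $W\sim F$. A trial participant has potential outcomes $Y(0)$ and $Y(1)$, with conditional means $m(a,W)$ and conditional variances $v_a(W)$ given $W$, $a=0,1$. The participant receives treatment $A\in\{0,1\}$ according to
$$
\pr\{A=1|Z=1,W,Y(0),Y(1)\}=p(W)\in(0,1),
$$
and $Y=Y(A)$ is recorded. Any such measurable $p$ is a CDR design, and a constant $p\equiv\pi$ is a CIR design. Outside the trial we set $A=Y=0$. The data are independent copies of $O=(B,A,Y)\sim P$. The design affects neither the distribution of $B$ nor that of $Y$ given $(B,A)$.

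The estimand is $\Delta^*=\int\delta\,\text{d}F^*$, where $\delta(w)=m(1,w)-m(0,w)$ and $F^*$ is the target covariate distribution. We take
\begin{equation}\label{target}
F^*(\cdot)=\sum_{k=1}^Kc_k\pr(W\in\cdot\,|S_k),
\end{equation}
where the $S_k$ are disjoint events of positive probability determined by $B$, and the $c_k$ are known positive weights with sum 1. This covers the three cases of \citet{z25}. In transportation, $K=1$ and $S_1=\{Z=0\}$. In generalization, $K=1$ and $S_1$ is the sure event. In post-stratification, $Z\equiv1$, $S_k=\{W\in\mathcal W_k\}$ is the $k$th stratum, and $c_k$ is its known weight $\tau_k^*$.

\begin{asmp}\label{overlap}
$F$ and $F^*$ have the same null sets.
\end{asmp}

\begin{asmp}\label{moments}
$\delta$ is $F^*$-integrable, and $\epn_F\{r(W)^2v_a(W)\}<\infty$ for $a=0,1$, where $r=\text{d}F^*/\text{d}F$.
\end{asmp}

The design criterion is the nonparametric variance bound $V(p)$ for $\Delta^*$. It is the supremum of the Cram\'er--Rao bounds of parametric submodels through $P$, which as usual are taken to have bounded scores \citep[Section 25.3]{v98}. We write these submodels as
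\begin{equation}\label{sub}
\text{d}P_\theta=\{1+\theta_1h_1(B)\}\{1+\theta_2h_2(B,A)\}\{1+\theta_3h_3(O)\}\,\text{d}P
\end{equation}
for $\theta$ near 0, where the $h_j$ are bounded and
$$
\epn(h_1)=0,\qquad\epn(h_2|B)=0,\qquad\epn(h_3|B,A)=0.
$$
The three factors perturb the distributions of $B$, of $A$ given $B$, and of $Y$ given $(B,A)$, respectively. Every bounded mean-zero $h(O)$ occurs as a score: take $\theta_1=\theta_2=\theta_3$ with $h_1=\epn(h|B)$, $h_2=\epn(h|B,A)-h_1$ and $h_3=h-h_1-h_2$. Treating the design as known amounts to requiring $h_2=0$.

The scores $h_1,h_2,h_3$ are uncorrelated, so the information matrix of \eqref{sub} at $\theta=0$ is diagonal. Hence
\begin{equation}\label{crb}
V(p)=\sup_{h_1,h_2,h_3}\left\{\frac{D_1^2}{\epn(h_1^2)}+\frac{D_2^2}{\epn(h_2^2)}+\frac{D_3^2}{\epn(h_3^2)}\right\},
\qquad D_j=\left.\frac{\partial\Delta^*(P_\theta)}{\partial\theta_j}\right|_{\theta=0},
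\end{equation}
with the convention $0/0=0$.

\subsection{The General Case}\label{gen}

The first result isolates the part of \eqref{crb} that the design controls.

\begin{lem}\label{split}
Under Assumptions \ref{overlap} and \ref{moments}, there is a constant $C\in[0,\infty]$, not depending on $p$, such that
\begin{equation}\label{bound}
V(p)=C+\frac1\gamma\epn_F\left[r(W)^2\left\{\frac{v_1(W)}{p(W)}+\frac{v_0(W)}{1-p(W)}\right\}\right]
\end{equation}
for every design $p$, whether or not the design is treated as known.
\end{lem}

For given $F$ and $F^*$, the data configuration enters \eqref{bound} only through $C$ and $\gamma$. Neither a finite additive constant nor a positive factor can move a minimizer.

\begin{thm}\label{main}
Suppose that Assumptions \ref{overlap} and \ref{moments} hold and that $V$ is finite for some design. The following statements hold for every target of the form \eqref{target}, and in particular for transportation, generalization and post-stratification.
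\begin{enumerate}
\item[(a)] If $\epn_F\{r(W)^2v_a(W)\}>0$ for $a=0,1$, then the unique minimizer of $V$ among CIR designs is
\begin{equation}\label{opt.cir}
\pi_{\textup{opt}}^*=\frac{[\epn_F\{r(W)^2v_1(W)\}]^{1/2}}{[\epn_F\{r(W)^2v_1(W)\}]^{1/2}+[\epn_F\{r(W)^2v_0(W)\}]^{1/2}}.
\end{equation}
\item[(b)] If $v_0$ and $v_1$ are positive $F$-almost everywhere, then the minimizer of $V$ among CDR designs, unique up to $F$-null sets, is
\begin{equation}\label{opt.cdr}
p_{\textup{opt}}(W)=\frac{v_1(W)^{1/2}}{v_1(W)^{1/2}+v_0(W)^{1/2}}.
\end{equation}
\end{enumerate}
\end{thm}

The outcome and the density ratio may be unbounded, and the competing designs need not be bounded away from 0 and 1.

\subsection{The Three Original Cases}\label{cases}

\citet{z25} express the criterion as the variance of an explicit efficient influence function. Theorem \ref{main} does not need these functions, but evaluating $C$ recovers them and confirms that the criteria coincide. Define
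\begin{align*}
R_p&=\frac{Zr(W)}{\gamma}\left\{\frac{A}{p(W)}-\frac{1-A}{1-p(W)}\right\}\{Y-m(A,W)\},\\
\phi&=\sum_{k=1}^K\frac{c_kI(S_k)}{\pr(S_k)}\{\delta(W)-\Delta_k\},\qquad\Delta_k=\epn\{\delta(W)|S_k\},
\end{align*}
where $I(\cdot)$ denotes an indicator.

\begin{lem}\label{eif}
Under Assumptions \ref{overlap} and \ref{moments}, $C=\epn(\phi^2)$, and $\psi_p=\phi+R_p$ has variance $V(p)$. When this variance is finite, $\psi_p$ is the efficient influence function for $\Delta^*$, whether or not the design is treated as known.
\end{lem}

In transportation, $\phi=(1-Z)\{\delta(W)-\Delta^*\}/(1-\gamma)$. In generalization, $\phi=\delta(W)-\Delta^*$ and $r(W)/\gamma=1/\pr(Z=1|W)$. In post-stratification, $Z=\gamma=1$, and on the $k$th stratum $r(W)=\tau_k^*/F(\mathcal W_k)$ and $\phi=r(W)\{\delta(W)-\Delta_k\}$. Thus $\psi_p$ is, in turn, the function $\psi^{\textup{tr}}$, $\psi^{\textup{gen}}$ or $\psi^{\textup{ps}}$ of \citet{z25}, and Theorem \ref{main} gives their Theorems 1--3. (In the second assertions of their Theorems 2 and 3, where $p$ is being optimized, we read the subscript CIR as CDR.)

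\begin{rmk}
The original theorems list only Assumption \ref{overlap}, but the other conditions exclude no situation in which their conclusions hold. Integrability of $\delta$ is needed to define $\Delta^*$. A unique minimizer can exist only if $\var(\psi_p)<\infty$ for some $p$. Since
$$
\var(\psi_p)\ge\epn(R_p^2)\ge\gamma^{-1}\epn_F[r(W)^2\{v_0(W)+v_1(W)\}],
$$
this implies the rest of Assumption \ref{moments}, and then $V(p)<\infty$ by Lemma \ref{eif}. The positivity conditions in (a) and (b) say precisely that \eqref{opt.cir} and \eqref{opt.cdr} are defined and lie in $(0,1)$.
\end{rmk}

\subsection{Extension to Other Effect Measures}\label{ext}

\citet{z25} also consider $g(\mu_1^*)-g(\mu_0^*)$, where $\mu_a^*=\int m(a,w)\,\text{d}F^*(w)$ and $g$ is differentiable. Suppose that each $m(a,\cdot)$ is $F^*$-integrable and that $\lambda_a=g'(\mu_a^*)>0$. By the chain rule, this effect measure has the same derivatives $D_j$, and therefore the same bound \eqref{crb}, as $\lambda_1\mu_1^*-\lambda_0\mu_0^*$ with the $\lambda_a$ held fixed. The latter is $\Delta^*$ for the rescaled outcome $\lambda_AY$, which is a one-to-one recoding of the data. So Theorem \ref{main} holds for this effect measure, with $V$ denoting its bound and with $v_a$ replaced by $g'(\mu_a^*)^2v_a$ in \eqref{opt.cir} and \eqref{opt.cdr}. These are the designs in their Section 2.5.

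\section{Numerical Results}\label{nr}

The following example can be checked by hand. Let $W$ be binary with $F(\{1\})=1/2$ and $F^*(\{1\})=3/4$. Let $\delta(w)=8w$, $v_1(0)=v_0(0)=9$, $v_1(1)=1$ and $v_0(1)=49$. Then $\pi_{\textup{opt}}^*=1/6$, $p_{\textup{opt}}(0)=1/2$ and $p_{\textup{opt}}(1)=1/8$. Take $\gamma=1/4$ for transportation and generalization, and use the two values of $W$ as the strata for post-stratification.

Table \ref{tab} gives $\gamma V(p)$, the bound scaled to the number of trial participants. The three columns differ only by the constant $\gamma C$, which equals 4, 3 and 0, respectively.

\begin{table}[H]
\caption{Exact values of $\gamma V(p)$ in the example.}\label{tab}
\begin{center}
\begin{tabular}{cccc}
\hline\hline
Allocation&Transportation&Generalization&Post-stratification\\
\hline
$\pi=1/2$&121&120&117\\
$\pi_{\textup{opt}}^*$&85&84&81\\
$p_{\textup{opt}}(W)$&80.5&79.5&76.5\\
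\hline
\end{tabular}
\end{center}
\end{table}

\section{Concluding Remarks}\label{cr}

The proof accounts for both invariance properties found by \citet{z25}. The data configuration does not affect the optimal designs because everything learned about $F^*$ comes from baseline data, whose distribution the design cannot alter. The target population does not affect the optimal CDR design for the ATE because $r(W)$ multiplies the standard deviations of both arms equally.

The form \eqref{target} is used in the proof of Theorem \ref{main} for only two facts. One is that $F^*$ is determined by the distribution of $B$. The other is that $\int f\,\text{d}F^*$ is differentiable in $\theta_1$ at 0 for every $F^*$-integrable $f$. Under its stated conditions, the theorem therefore holds for any configuration with these two properties, such as a completely known $F^*$.

\section*{Supplementary Materials}

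The argument $W$ is suppressed where convenient.

\subsection*{Proof of Lemma \ref{split}}

Under $P_\theta$, the regression $m(a,w)$ becomes $m(a,w)+\theta_3b_a(w)$, where
$$
b_a(w)=\epn[\{Y-m(a,w)\}h_3\,|\,Z=1,W=w,A=a].
$$
Here $|b_a|\le v_a^{1/2}\sup|h_3|$, and $\int v_a^{1/2}\,\text{d}F^*=\epn_F(rv_a^{1/2})<\infty$ by Assumption \ref{moments}. The target distribution depends on $\theta_1$ alone, so
$$
\Delta^*(P_\theta)=\int\delta\,\text{d}F^*_{\theta_1}+\theta_3\int(b_1-b_0)\,\text{d}F^*_{\theta_1}.
$$
By \eqref{target}, both integrals are sums of ratios of affine functions of $\theta_1$, and are smooth near 0.

The $h_j$ vary separately and $D_j$ involves only $h_j$, so the supremum in \eqref{crb} may be taken term by term. The first term is determined by $\delta$, $h_1$ and the distribution of $B$. Its supremum, which we call $C$, is therefore free of $p$. The second term vanishes because $D_2=0$, so requiring $h_2=0$ changes nothing.

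For the third term, consider the weighted residual
$$
R_p=\frac{Zr}{\gamma}\left(\frac Ap-\frac{1-A}{1-p}\right)\{Y-m(A,W)\},
$$
which satisfies $\epn|R_p|\le\epn_F\{r(v_1^{1/2}+v_0^{1/2})\}<\infty$ and $\epn(R_p|B,A)=0$. Conditioning on $(B,A)$ gives
$$
D_3=\epn_F\{r(b_1-b_0)\}=\epn(R_ph_3),\qquad
\epn(R_p^2)=\frac1\gamma\epn_F\left\{r^2\left(\frac{v_1}{p}+\frac{v_0}{1-p}\right)\right\}.
$$
By the Cauchy--Schwarz inequality, $D_3^2/\epn(h_3^2)\le\epn(R_p^2)$. Conversely, let $T=R_pI(|R_p|\le M)$ and take $h_3=T-\epn(T|B,A)$. Then $D_3=\epn(T^2)\ge\epn(h_3^2)$, so the ratio is at least $\epn(T^2)$, which increases to $\epn(R_p^2)$ as $M\to\infty$. The third supremum is thus $\epn(R_p^2)$, finite or not, and \eqref{bound} follows. \qed

\subsection*{Proof of Theorem \ref{main}}

For (a), let $p$ be constant and put $s_a=\{\epn_F(r^2v_a)\}^{1/2}$. For (b), let $p$ be any design and put $s_a=rv_a^{1/2}$. In either part, $s_0$ and $s_1$ are almost surely positive and square integrable under $F$, and $q=s_1/(s_0+s_1)$ is the design claimed to be optimal. Lemma \ref{split} and the identity $q^2(1-p)+(1-q)^2p=p(1-p)+(p-q)^2$ give
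$$
V(p)=C+\frac1\gamma\epn_F\left(\frac{s_1^2}{p}+\frac{s_0^2}{1-p}\right)
=C+\frac1\gamma\epn_F\left[(s_0+s_1)^2\left\{1+\frac{(p-q)^2}{p(1-p)}\right\}\right].
$$
Some design has a finite bound, so $C<\infty$ and hence $V(q)<\infty$. It follows that $V(p)\ge V(q)$, with equality if and only if $p=q$ $F$-almost everywhere. \qed

\subsection*{Proof of Lemma \ref{eif}}

The derivative of $\epn\{\delta(1+\theta_1h_1)|S_k\}/\epn(1+\theta_1h_1|S_k)$ at $\theta_1=0$ is $\cov(\delta,h_1|S_k)$. Hence $D_1=\sum_kc_k\cov(\delta,h_1|S_k)=\epn(\phi h_1)$. Since $\epn(\phi)=0$, the truncation argument above, with $T=\phi I(|\phi|\le M)$ and $h_1=T-\epn(T)$, gives $C=\epn(\phi^2)$. Because $\phi$ is a function of $B$ and $\epn(R_p|B)=0$,
$$
\var(\psi_p)=\epn(\phi^2)+\epn(R_p^2)=V(p).
$$
Suppose this is finite. Then $\epn(\psi_ph_j)=D_j$ for $j=1,2,3$, so $\psi_p$ represents the derivative of $\Delta^*$ along every submodel. It is also the $L_2(P)$ limit, as $M\to\infty$, of the truncated scores $h_1+h_3$ just constructed, which leave the design unchanged. These two properties define the efficient influence function, whether or not the design is treated as known. \qed

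\end{document}
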